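# Sharp Uniform Rates for Regularised Loss Depths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loss depth scores a point by the risk of a classifier trained to separate it from a distribution. With $L_2$ regularisation, the rate $n^{-1/2}$ was known for the SVM depth at one fixed point, and the logistic regression depth was left open. We bound the error over all points simultaneously, and we prove lower bounds valid for every estimator. For the logistic regression depth, we find the exact dimension-free rate for every regularisation parameter $\lambda$ and every number $q>1$ of moments. It is $n^{-1/2}$ if and only if $q\ge4$. For the SVM depth with Gaussian kernel on $\mathbb R^d$, there is a transition at $\lambda=1/4$. From this value on, the minimax rate is $n^{-1/2}$ in every dimension. Below it, the rate is $\min(\sqrt{d/n},n^{-1/4})$, up to a factor $\sqrt{\log n}$ in the first term. For each distribution with a bounded density, the uniform rate is $n^{-1/2}$ for all $\lambda$.

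## 1 Introduction

Loss depths were introduced by Castellanos and Mozharovskyi (2025). The distribution $Q$ is labelled positively, the query point $z$ negatively, and the depth of $z$ is the loss of the classifier trained on this problem. Their main result (Theorem 5.6) gives the rate $O_Q(n^{-1/2})$ for bounded features in two cases. It holds uniformly in $z$ for the norm-constrained logistic depth, and at each fixed $z$ for the regularised SVM depth. They point out that their regularised bound is not uniform, and they ask whether the regularised logistic depth can be treated without a condition on $\lambda$. Uniformity matters in practice, since it is what controls depth regions and the ranking of the sample itself.

Few depths are known to converge uniformly at a rate free of the dimension. Examples are the $h$-depth (Wynne and Nagy, 2025) and the spatial depth (Gnettner et al., 2026). For the sphere depth, Castellanos et al. (2023) obtain a uniform bound on a bounded set by covering the query points. In learning theory, Foster et al. (2018) prove dimension-free uniform convergence of gradients for smooth linear models with bounded data. Their result quickly gives the bounded case of our $n^{-1/2}$ upper bound for logistic regression. Davis and Drusvyatskiy (2018) get a rate $n^{-1/4}$ for proximal maps of non-smooth losses by taking the square root of a generalisation error. Our upper bounds combine these ideas. None of these works gives the rates for heavy tails or the lower bounds proved here.

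In section 2 we put the regularised depth in a convenient form, and in section 3 we develop general upper and lower bounds. Section 4 contains the two main theorems. Theorem 4.1 answers the question on logistic regression, uniformly in $z$ and without bounded support. Theorem 4.2 makes the SVM rate uniform and shows when the dimension must enter it.

**Notations.** We write $Qg$ or $Q[g]$ for $\int g\,dQ$, and $Q_n$ for the empirical measure of $n$ independent draws from $Q$. The sigmoid is $\sigma(t)=1/(1+e^{-t})$. The Gaussian kernel is $k(x,y)=e^{-\gamma\|x-y\|^2}$ with $\gamma>0$, and $k_z=k(z,\cdot)$ for any kernel. Constants $c,C>0$ may change from line to line and are absolute unless stated otherwise. Expectations of suprema are outer expectations where needed. The classical facts (F1)–(F6) that we use are stated in Appendix A.1.

## 2 Regularised depth: a rescaled form

Let $\varphi$ be a measurable map from $\mathcal X$ to a separable Hilbert space, with $Q\|\varphi\|<\infty$. Let $\ell$ be the logistic loss $\log(1+e^{-t})$ or the hinge loss $\max(0,1-t)$.

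**Definition 2.1** (Castellanos and Mozharovskyi, 2025). For $\lambda>0$, the regularised loss depth $\mathcal D(z|Q)$ is the value of
$$\tfrac12Q\,\ell(\langle w,\varphi\rangle)+\tfrac12\ell(-\langle w,\varphi(z)\rangle)$$
at the weight $w$ that minimises this risk plus $\lambda\|w\|^2$.

We absorb $\lambda$ into the features. Put $\xi=\varphi/(2\sqrt\lambda)$ and $f_w=\langle w,\xi(\cdot)\rangle$, and multiply the weights by $2\sqrt\lambda$. Twice the objective becomes
$$K_{z,Q}(w)=Q\,\ell(f_w)+\ell(-f_w(z))+\tfrac12\|w\|^2 .$$
This function is $1$-strongly convex and $K_{z,Q}(0)\le2$. Its minimiser $w_z$ therefore has norm at most $2$, wherever $z$ lies. Moreover $\mathcal D\in[0,1]$ and
$$2\mathcal D(z|Q)=\min K_{z,Q}-\tfrac12\|w_z\|^2. \tag{1}$$

By subdifferentiation under the integral (Clarke, 1983, Theorem 2.7.2), $w_z$ is characterised by the existence of a measurable $\alpha_z:\mathcal X\to[0,1]$ and of $\beta_z\in[0,1]$ such that, with $f=f_{w_z}$,
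$$w_z=Q[\alpha_z\xi]-\beta_z\xi(z),\qquad -\alpha_z(x)\in\partial\ell(f(x))\ \text{ for all }x,\qquad-\beta_z\in\partial\ell(-f(z)). \tag{2}$$
For the logistic loss, $\alpha_z=\sigma(-f)$ and $\beta_z=\sigma(f(z))$. For the hinge loss, $\ell(f)=\alpha_z(1-f)$ and $\ell(-f(z))=\beta_z(1+f(z))$, so that
$$2\mathcal D(z|Q)=Q\alpha_z+\beta_z-\|w_z\|^2. \tag{3}$$

We replace boundedness of the features by a moment condition, of which boundedness is the case $q=\infty$.

**Assumption B$_q$.** The $L^q(Q)$ norm of $\|\varphi\|$ is at most $B$. We then write $R=B/\sqrt\lambda$.

## 3 Uniform convergence rates

We study the uniform error of the sample depth, and the minimax risk over a class $\mathcal P$:
$$\Delta_n(Q)=\sup_{z\in\mathcal X}|\mathcal D(z|Q_n)-\mathcal D(z|Q)|,\qquad \mathfrak M_n(\mathcal P)=\inf_{\hat D}\sup_{Q\in\mathcal P}\mathbb E\sup_{z\in\mathcal X}|\hat D(z)-\mathcal D(z|Q)|.$$
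The infimum is over all estimators based on $n$ draws, so $\mathfrak M_n$ is non-increasing in $n$.

### 3.1 Upper bounds

For a measurable $A\subset\mathcal X$, define an error on the losses and an error on the gradients:
$$U(A)=\sup_{\|w\|\le3}\big|(Q_n-Q)[1_A(\ell(f_w)-\ell(0))]\big|,\qquad G_z(A)=\big\|(Q_n-Q)[1_A\alpha_z\xi]\big\|.$$
Here $\alpha_z$ is given by (2) for $Q$. The next lemma lets us use the first error on one part of the space and the second on the rest.

**Lemma 3.1.** For all $z$ and $A$,
$$|\mathcal D(z|Q_n)-\mathcal D(z|Q)|\le\tfrac12U(\mathcal X)+\sqrt{2U(A)}+G_z(A^c).$$

*Proof.* Let $\hat w$ minimise $K_{z,Q_n}$. Since $\|\hat w\|,\|w_z\|\le2$, equation (1) bounds the left-hand side by $\frac12U(\mathcal X)+\|\hat w-w_z\|$.

Let $\tilde Q$ be the measure equal to $Q$ on $A$ and to $Q_n$ on $A^c$, and let $\tilde w$ minimise $K_{z,\tilde Q}$. As $\tilde Q$ has mass at most $2$, we have $\|\tilde w\|\le\sqrt6<3$. By (2), the vector $(Q-Q_n)[1_{A^c}\alpha_z\xi]$ is a subgradient of $K_{z,\tilde Q}$ at $w_z$. Strong convexity gives $\|\tilde w-w_z\|\le G_z(A^c)$. Applying strong convexity at $\hat w$ and at $\tilde w$, and adding, gives
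$$\|\hat w-\tilde w\|^2\le(K_{z,Q_n}-K_{z,\tilde Q})(\tilde w)-(K_{z,Q_n}-K_{z,\tilde Q})(\hat w)\le2U(A).\qquad\square$$

**Lemma 3.2.** Let $S_j(A)=Q[1_A\|\xi\|^j]$. Then
$$\mathbb EU(A)\le C\min\big\{S_1(A),\sqrt{S_2(A)/n}\big\},\qquad\mathbb EG_z(A)\le\sqrt{S_2(A)/n},\qquad\mathbb E\sup_zG_z(A)\le2S_1(A).$$
For the logistic loss, we also have $\mathbb E\sup_zG_z(A)\le C\sqrt{(S_2(A)+S_4(A))/n}$.

*Proof.* The bounds in terms of $S_1$ follow from the triangle inequality, and the bound on $\mathbb EG_z(A)$ is a variance computation. By (F1), with Rademacher signs $\varepsilon_i$,
$$\mathbb EU(A)\le\frac{12}n\,\mathbb E\Big\|\sum_i\varepsilon_i1_A(X_i)\xi(X_i)\Big\|\le12\sqrt{S_2(A)/n}.$$

For the logistic loss, put $\xi_i=1_A(X_i)\xi(X_i)$ and $\psi_i(w,v)=\sigma(-\langle w,\xi_i\rangle)\langle v,\xi_i\rangle$. Symmetrisation gives
$$\mathbb E\sup_zG_z(A)\le\frac2n\,\mathbb E\sup_{\|w\|\le2,\|v\|\le1}\sum_i\varepsilon_i\psi_i(w,v).$$
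On this index set,
$$|\psi_i(w,v)-\psi_i(w',v')|\le\|\xi_i\|\,|\langle w-w',\xi_i\rangle|+|\langle v-v',\xi_i\rangle|.$$
The vector contraction in (F1) bounds the symmetrised term by
$$\frac Cn\Big(\mathbb E\Big\|\sum_i\varepsilon_i\|\xi_i\|\xi_i\Big\|+\mathbb E\Big\|\sum_i\varepsilon_i\xi_i\Big\|\Big),$$
and Jensen's inequality concludes. $\square$

**Corollary 3.3.** Under Assumption B$_2$, for both losses and all $\lambda>0$,
$$\sup_z\mathbb E|\mathcal D(z|Q_n)-\mathcal D(z|Q)|\le CR/\sqrt n,\qquad\mathbb E\Delta_n(Q)\le C(R^2/n)^{1/4}.$$

*Proof.* Use Lemmas 3.1 and 3.2, with $A=\emptyset$ for the first bound. For the second take $A=\mathcal X$ and recall that $\Delta_n\le1$. $\square$

### 3.2 Lower bounds

The first lemma gives the parametric lower bound.

**Lemma 3.4.** Suppose that $\|\xi(x)\|=\|\xi(z)\|$, that $D=\|\xi(x)-\xi(z)\|>0$, and that $\mathcal P$ contains all mixtures of $\delta_x$ and $\delta_z$. Then $\mathfrak M_n(\mathcal P)\ge c_D/\sqrt n$, where $c_D>0$ depends only on $D$.

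*Proof.* The function $K_{z,\delta_z}$ is even, so $\mathcal D(z|\delta_z)=\ell(0)$. Taking $w=t(\xi(x)-\xi(z))$ with $t>0$ small gives
$$\mathcal D(z|\delta_x)\le\ell(tD^2/2)+t^2D^2/4\le\ell(0)-a$$
for some $a=a(D)>0$. Consider the path $\cos^2(\theta)\delta_z+\sin^2(\theta)\delta_x$, and cut $[0,\pi/2]$ into $N=\lceil4\sqrt n\rceil$ equal steps. On one step the depth of $z$ changes by at least $a/N$. The $n$-fold products of its two endpoints have Hellinger affinity $\cos^n(\pi/2N)$. Their squared total variation distance is thus at most $1-\cos^{2n}(\pi/2N)\le\pi^2/64<1/4$. By (F6) with $m=1$, the risk is at least $a/(8N)$. $\square$

To go beyond $n^{-1/2}$, we use many query points, each sensitive to a different perturbation of $Q$. Given probability measures $\bar Q$ and $P_i^\pm$, and numbers $p\in(0,1]$ and $\eta\in(0,\frac12]$, let
$$Q_\tau=(1-p)\bar Q+\frac p{2m}\sum_{i=1}^m\big[(1+\eta\tau_i)P_i^++(1-\eta\tau_i)P_i^-\big],\qquad\tau\in[-1,1]^m. \tag{4}$$

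**Lemma 3.5.** Suppose that all $Q_\tau$ belong to $\mathcal P$ and that $8np\eta^2\le m$. Suppose also that for each $s\in\{\pm1\}^m$ there is a point $z_s$ with
$$s_i\,\partial_{\tau_i}\mathcal D(z_s|Q_\tau)\le-r/m\qquad\text{for all }i\text{ and }\tau.$$
Then $\mathfrak M_n(\mathcal P)\ge r/4$.

*Proof.* Let $s,s'$ be vertices at Hamming distance $H$. Moving from $s$ to $s'$ one coordinate at a time gives $\mathcal D(z_s|Q_{s'})-\mathcal D(z_s|Q_s)\ge2rH/m$. For neighbouring vertices, the Kullback–Leibler divergence is at most that of the mixture weights, namely
$$\frac pm\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{4p\eta^2}m\le\frac1{2n}.$$
By Pinsker's inequality, the $n$-fold products are within total variation $1/2$. Now apply (F6). $\square$

## 4 Logistic regression and support vector machines

From now on $\mathcal X=\mathbb R^d$, and query points range over the whole space.

▷ **Logistic Regression Depth** ($LR\mathcal D$). The loss is logistic and $\varphi(x)=[x,1]$. Let $\mathcal P_{q,B,d}$ be the set of distributions on $\mathbb R^d$ satisfying Assumption B$_q$. The dimension-free minimax risk and the dimension-free risk of the sample depth are
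$$\mathfrak M_n^*=\sup_d\mathfrak M_n(\mathcal P_{q,B,d}),\qquad\mathfrak E_n^*=\sup_d\sup_{Q\in\mathcal P_{q,B,d}}\mathbb E\Delta_n(Q).$$

**Theorem 4.1.** Consider $LR\mathcal D$, and let $B\ge2$.

(i) For every $\lambda>0$ and $q\in(1,\infty]$, there are $c,C>0$ depending only on $(q,B,\lambda)$ such that for all $n$,
$$c\,n^{-a(q)}\le\mathfrak M_n^*\le\mathfrak E_n^*\le C\,n^{-a(q)},\qquad a(q)=\begin{cases}\dfrac{q-1}{3q-2},&1<q\le2,\\[2mm]\dfrac{q-1}{q+2},&2\le q\le4,\\[2mm]\dfrac12,&4\le q\le\infty.\end{cases}$$

(ii) If $q\ge4$ and $R=B/\sqrt\lambda\ge1$, then for all $n$, with absolute constants,
$$\frac{c\,\Psi_n}{\log^{3/2}(eR)}\le\mathfrak M_n^*\le\mathfrak E_n^*\le C\,\Psi_n,\qquad\Psi_n=\min\Big\{1,\ \Big(\frac{R^2}n\Big)^{1/4},\ \frac{R^2}{\sqrt n}\Big\}.$$

The proof is in Appendices A.2 and A.3. Two moments give the rate $n^{-1/2}$ at one point, by Corollary 3.3, but four are needed for the whole depth function. Likewise, for bounded data and a small accuracy $\epsilon$, a sample of size $O(R^2/\epsilon^2)$ suffices at one point. The whole function requires order $\min(R^4/\epsilon^2,R^2/\epsilon^4)$, up to logarithms of $R$.

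▷ **Support Vector Machine Depth** ($SVM\mathcal D$). The loss is the hinge loss and $\varphi$ is the canonical feature map of a positive definite kernel $k$. We call $k$ *radial* if $k(x,y)=h(\|x-y\|)$ for a continuous non-increasing $h\ge0$ with $h(0)=1$. This includes the Gaussian, Matérn and normalised inverse multiquadric kernels. Let $\mathcal P_d$ be the set of all distributions on $\mathbb R^d$.

**Theorem 4.2.** Consider $SVM\mathcal D$.

(i) For every radial kernel, every $Q\in\mathcal P_d$ and every $\lambda>0$,
$$\mathbb E\Delta_n(Q)\le C\min\Big\{\sqrt{\frac{d\log(en)}{\lambda n}},\ (\lambda n)^{-1/4}\Big\}.$$
If $\lambda\ge1/4$, then also $\mathbb E\Delta_n(Q)\le1/(2\lambda\sqrt n)$.

(ii) For the Gaussian kernel, every $\lambda>0$ and every $Q$ with a bounded Lebesgue density,
$$\mathbb E\Delta_n(Q)\le C_{Q,\gamma,\lambda}\,n^{-1/2}.$$

(iii) For the Gaussian kernel and every $\lambda>0$, there is $c_\lambda>0$ such that for all $n,d,\gamma$,
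$$\mathfrak M_n(\mathcal P_d)\ge\begin{cases}c_\lambda\min\{\sqrt{d/n},\ n^{-1/4}\},&\lambda<1/4,\\ c_\lambda\,n^{-1/2},&\lambda\ge1/4.\end{cases}$$

The proof is in Appendices A.4 and A.5. For the Gaussian kernel, a uniform rate $n^{-1/2}$ with a constant free of $d$ thus holds exactly when $\lambda\ge1/4$. For $\lambda<1/4$ and $d\ge\sqrt n$, the minimax rate is exactly $n^{-1/4}$.

## 5 Conclusion

**Discussion.** The minimum of the regularised objective is as stable as the generalisation error. The depth also involves the norm of the minimiser, through (1), and this term causes all the slower rates. In high dimension, a query point can select which of many atoms are misclassified, so that their sampling fluctuations add up. For the SVM with $\lambda\ge1/4$, every point stays on the linear part of the hinge and no selection is possible. The depth is then an affine function of the $h$-depth $Qk_z$, in line with the link between SVMs and kernel means of Reid and Williamson (2011).

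**Limitations.** Two logarithmic gaps remain: $\log^{3/2}(eR)$ in Theorem 4.1(ii), and $\sqrt{\log n}$ between parts (i) and (iii) of Theorem 4.2. The lower bounds are minimax statements, whose hard distributions depend on $n$. The constant in Theorem 4.2(ii) comes from compactness and is not explicit.

**Outlook.** We do not know whether Theorem 4.2(ii) holds for every singular $Q$. Functional limit theorems in the $n^{-1/2}$ regimes would be a natural next step, as they would lead to confidence sets for depth regions.

## A Proofs

### A.1 Background

**(F1)** Symmetrisation bounds the expected supremum of $(Q_n-Q)g$ by twice the Rademacher average, with or without absolute values. Composing with $1$-Lipschitz functions that vanish at $0$ multiplies the absolute Rademacher average by at most $2$. If $|\psi_i(t)-\psi_i(t')|\le\|\phi_i(t)-\phi_i(t')\|$ with $\phi_i(t)\in\mathbb R^2$, then (Maurer, 2016)
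$$\mathbb E\sup_t\sum_i\varepsilon_i\psi_i(t)\le\sqrt2\,\mathbb E\sup_t\sum_{i,j}\varepsilon_{ij}\phi_{ij}(t).$$

**(F2)** The expected maximum of $N$ centred sub-Gaussian variables with variance proxy $v$ is at most $\sqrt{2v\log N}$. The sum $\sum_i\varepsilon_ia_i$ has proxy $\sum_ia_i^2$. A function of $n$ independent variables with differences bounded by $b$ has, once centred, proxy $nb^2/4$ (McDiarmid).

**(F3)** Composing a $v$-dimensional space of functions with a fixed monotone map into $[0,1]$ gives a class of pseudo-dimension at most $v$. For any probability $P$, its $t$-packing number in $L^1(P)$ is at most $e(v+1)(2e/t)^v$, for $0<t\le1$ (Haussler, 1995).

**(F4)** If $g$ is smooth and $|g^{(j)}|\ge a$ on an interval, with $j\ge1$, then $\{|g|\le t\}$ has length at most $C_j(t/a)^{1/j}$ in that interval (see Carbery et al., 1999).

**(F5)** A bounded set of $C^r$ functions on a cube of $\mathbb R^d$ has sup-norm entropy $O(t^{-d/r})$. A uniformly bounded class with $\int_0^1\sqrt{\log N_{[\,]}(t,L^2(Q))}\,dt<\infty$ satisfies $\mathbb E\sup_g|(Q_n-Q)g|=O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.14.2).

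**(F6)** Let $(Q_s)$ be indexed by $\{\pm1\}^m$, and suppose the $n$-fold products of neighbours are within total variation $1/2$. Then every estimator of $s$ has worst-case expected Hamming error at least $m/4$ (Assouad's lemma; Tsybakov, 2009, Theorem 2.12). Suppose further that the depth functions of $Q_s$ and $Q_{s'}$ are at sup-distance at least $b$ times the Hamming distance. Rounding an estimator to the nearest of them shows that the minimax risk is at least $bm/8$.

### A.2 Logistic regression: upper bounds

*Proof of the upper bounds in Theorem 4.1.* If $q\ge4$, Lemmas 3.1 and 3.2 with $A=\emptyset$ give $\mathbb E\Delta_n\le C(R+R^2)/\sqrt n$. With Corollary 3.3 and $\Delta_n\le1$, this proves (ii) and the case $q\ge4$ of (i).

Now let $q<4$, and let constants depend on $(q,R)$. For $T\ge1$ put $A_T=\{\|\xi\|\le T\}$. Then $S_1(A_T^c)\le CT^{1-q}$, and $S_j(A_T)\le CT^{j-q}$ for $j\ge q$.

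If $2\le q<4$, take $A=\emptyset$ and use $G_z(\mathcal X)\le G_z(A_T)+G_z(A_T^c)$. This gives
$$\mathbb E\Delta_n\le C\big(n^{-1/2}+T^{2-q/2}n^{-1/2}+T^{1-q}\big).$$
With $T=n^{1/(q+2)}$, the last two terms both equal $n^{-a(q)}$.

If $1<q<2$, take $A=A_T$ with $T=n^{1/(3q-2)}$. Then $\mathbb EU(A_T)\le CT^{1-q/2}n^{-1/2}=CT^{2-2q}$. Both $\mathbb EU(A_T^c)$ and $\mathbb E\sup_zG_z(A_T^c)$ are at most $CT^{1-q}$. Since $U(\mathcal X)\le U(A_T)+U(A_T^c)$, Lemma 3.1 gives $\mathbb E\Delta_n\le CT^{1-q}=Cn^{-a(q)}$. $\square$

### A.3 Logistic regression: lower bounds

Rescale the data so that $\xi(x)=[x,\iota]$ with $\iota=1/(2\sqrt\lambda)$. Since $B\ge2$, Assumption B$_q$ holds as soon as the $L^q$ norm of $\|x\|$ is at most $R/4$.

Let $e_0,e_*,e_1,\dots,e_m$ be an orthonormal basis of $\mathbb R^{m+2}$. Put $u=\min(1,R)/16$ and $y=u(e_0+e_*)$. For $1\le\kappa\le L$, define the *outer atoms*
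$$x_{ijj'}=j\kappa e_0+j'Le_i,\qquad1\le i\le m,\quad j,j'\in\{\pm1\}.$$
In (4), let $\bar Q$ be uniform on $\{\pm y\}$, and let $P_i^\pm$ be uniform on the two atoms $x_{ijj'}$ with $jj'=\pm1$. Thus $x_{ijj'}$ has mass $\frac p{4m}(1+\eta\tau_ijj')$, and every $Q_\tau$ is centred. Assumption B$_q$ holds if
$$p^{1/q}L\le R/12. \tag{5}$$

The query point $z_s$ will make the classifier misclassify the atoms with $j'=s_i$. Their imbalance pushes the weight along $e_0$. The atoms $\pm y$ turn this push into a first-order change of its norm.

**Proposition A.1.** There are $\zeta\in(0,\frac12)$ and $c>0$, depending only on $u$, with the following property. Put $M=L/\sqrt m$, $r=p\eta\kappa$ and $\rho=e^{-\zeta M/4}$, and suppose that
$$M\ge1/\zeta,\qquad pM\le\zeta^2,\qquad r\le\zeta^2,\qquad r\kappa\le\zeta^2M,\qquad(p\kappa^2+L/\kappa)\rho\le\zeta^2. \tag{6}$$
Then for each $s\in\{\pm1\}^m$ there is $z_s$ such that $s_i\partial_{\tau_i}\mathcal D(z_s|Q_\tau)\le-cr/m$ for all $i$ and $\tau$.

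*Proof.* All $O(\cdot)$ estimates hold for $\zeta$ small enough, with constants depending only on $u$. We take
$$z=z_s=te_0+\zeta e_*+\frac\zeta{\sqrt m}\sum_is_ie_i,$$
where $t=O(\zeta)$ is chosen in Step 2. Write $K=K_{z,Q_\tau}$, $f=f_w$ and $\beta=\sigma(f(z))$.

*Step 1: a priori bounds.* Let $w$ minimise $K$, either freely or under the constraint $w_0=0$. Since $Q_\tau$ is centred, $\nabla K(0)=\frac12[z,0]$, so $\|w\|\le\|z\|/2=O(\zeta)$. With $b=f(0)$, we get $f=b+O(\zeta)$ at $\pm y$ and at $z$. As $p\le\zeta^2$, optimality in the intercept coordinate gives
$$b/\iota^2=Q_\tau\sigma(-f)-\beta=-\tanh(b/2)+O(\zeta).$$
The numbers $b/\iota^2$ and $\tanh(b/2)$ have the same sign, so $b=O(\zeta)$ whatever $\iota$ is. Therefore $f=O(\zeta)$ and $\sigma'(f)=\frac14+O(\zeta)$ at $\pm y$ and $z$, and $\beta=\frac12+O(\zeta)$.

*Step 2: choice of $t$.* Let $w^\circ$ be the constrained minimiser for $\tau=0$, with associated $f^\circ$ and $\beta^\circ$. These do not depend on $t$, so Step 1 applies to them with $t=0$. Set
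$$t=Q_0[\sigma(-f^\circ)\langle x,e_0\rangle]/\beta^\circ.$$
Then $w^\circ$ also satisfies the $e_0$ coordinate of (2), so it is the free minimiser for $\tau=0$. The value $f^\circ(x_{ijj'})$ does not depend on $j$. Hence the outer atoms cancel in the definition of $t$, and the atoms $\pm y$ give $t=O(\zeta)$.

For general $\tau$,
$$\nabla K(w^\circ)=-\frac{p\eta}{4m}\sum_{i,j,j'}\tau_i\,jj'\,\sigma(-f^\circ(x_{ijj'}))\,\xi(x_{ijj'}).$$
Summing over $j$ leaves only the $e_0$ coordinate, whose size is at most $r$. From now on $w$ is the free minimiser for $\tau$. Strong convexity gives $|w_0|\le\|w-w^\circ\|\le r\le\zeta^2$.

*Step 3: margins of the outer atoms.* The four atoms of block $i$ have total mass $p/m$. The $e_i$ coordinate of (2) thus gives
$$|Lw_i+\beta\zeta Ms_i|\le pL^2/m=pM^2\le\zeta^2M.$$
By (6), we also have $\kappa|w_0|\le\zeta^2M$ and $b=O(\zeta^2M)$. So $f(x_{ijj'})=-j's_i\,\zeta M\,(\frac12+O(\zeta))$, and
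$$\big|\sigma(-f(x_{ijj'}))-1_{\{j'=s_i\}}\big|\le\rho,\qquad\sigma'(f(x_{ijj'}))\le\rho. \tag{7}$$

*Step 4: sensitivity of the norm.* Put $v=\nabla^2K(w)^{-1}w$ and $g=f_v$. Let $\mu$ be the measure with density $\sigma'(f)$ with respect to $Q_\tau+\delta_z$. Then
$$v+\mu[g\xi]=w. \tag{8}$$
Taking the inner product with $v$ gives $\|v\|^2+\mu[g^2]\le\|v\|\|w\|$. Hence $\|v\|=O(\zeta)$ and $\mu[g^2]=O(\zeta^2)$. It follows that $g=O(\zeta)$ at $\pm y$ and at $z$, and also at $0$ because $g$ is affine.

Let $h=u^2/4$. The contributions to the $e_0$ and $e_*$ coordinates of $\mu[g\xi]$ are as follows.

- The point $z$ contributes $O(\zeta^2)$ to each.
- The atoms $\pm y$ contribute $h(v_0+v_*)+O(\zeta^2)$ to each.
- The outer atoms contribute nothing to the $e_*$ coordinate. By Cauchy–Schwarz, (6) and (7), they contribute at most $(p\kappa^2\rho\,\mu[g^2])^{1/2}=O(\zeta^2)$ to the $e_0$ coordinate.

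The $e_*$ coordinate of (2) reads $w_*=-h(w_0+w_*)-\zeta/2+O(\zeta^2)$. Since $w_0=O(\zeta^2)$, equation (8) gives
$$v_0+h(v_0+v_*)=O(\zeta^2),\qquad v_*+h(v_0+v_*)=-\frac\zeta{2(1+h)}+O(\zeta^2).$$
Solving this system,
$$v_0=\frac{h\zeta}{2(1+h)(1+2h)}+O(\zeta^2). \tag{9}$$

*Step 5: derivative of the depth.* Let $\nu_i=\partial_{\tau_i}Q_\tau=\frac{p\eta}{4m}\sum_{j,j'}jj'\delta_{x_{ijj'}}$. By the implicit function theorem, $\nabla^2K(w)\,\partial_{\tau_i}w=\nu_i[\sigma(-f)\xi]$. Differentiating (1) gives
$$2\,\partial_{\tau_i}\mathcal D(z|Q_\tau)=\nu_i[\ell(f)]-\nu_i[\sigma(-f)g].$$
Pairing $j=1$ with $j=-1$ bounds the first term in absolute value by $r|w_0|/m\le\zeta^2r/m$. In the second term, replacing $\sigma(-f)$ by $1_{\{j'=s_i\}}$ gives exactly $s_irv_0/(2m)$. On the outer atoms $|g|\le\sqrt2L\|v\|+|g(0)|=O(\zeta L)$. By (6) and (7), the replacement therefore costs $O(p\eta\rho\zeta L/m)=O(\zeta^3r/m)$. Altogether,
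$$2s_i\,\partial_{\tau_i}\mathcal D(z|Q_\tau)=-\frac rm\Big(\frac{v_0}2+O(\zeta^2)\Big).$$
By (9), it remains to fix $\zeta$ small enough. $\square$

*Proof of the lower bounds in Theorem 4.1.* Lemma 3.4, applied to the points $\pm y$, gives
$$\mathfrak M_n^*\ge c_u/\sqrt n. \tag{10}$$
This settles (i) for $q\ge4$. In the other cases we choose parameters satisfying (5), (6) and $8np\eta^2\le m$. Proposition A.1 and Lemma 3.5 then give $\mathfrak M_n^*\ge c_ur$.

*Part (i), $1<q<4$.* By monotonicity in $n$, we may assume that $n$ is large. Let $T=n^{1/(3q-2)}$ if $q\le2$ and $T=n^{1/(q+2)}$ if $q\ge2$, so that $T^{1-q}=n^{-a(q)}$. Fix $M_0\ge2/\zeta^2$ such that $(4M+1)e^{-\zeta M/4}\le\zeta^2$ for all $M\ge M_0$. Take
$$M=M_0T^{\max(2-q,0)},\qquad m=\lceil T^2/M^2\rceil,\qquad\kappa=L=M\sqrt m,$$
$$p=\min(1,R/24)^q\,T^{-q},\qquad\eta=\frac1{3M_0}.$$
Since $T/M\to\infty$, we have $T\le L\le2T$ for large $n$, which gives (5). Both $pM$ and $r$ tend to $0$. Moreover $r\kappa\le2T^{2-q}\le2M/M_0$ and $p\kappa^2+L/\kappa\le4M+1$, so (6) holds. Finally $np\le nT^{-q}=M_0^2T^2/M^2\le M_0^2m$, so $8np\eta^2\le m$. As $r=p\eta L$ is of order $T^{1-q}$, the claim follows.

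*Part (ii).* Here $u=1/16$, so $\zeta$ is absolute. Let $M=M_0\log(eR)$, with an absolute $M_0\ge1/\zeta$ such that $2R^2e^{-\zeta M/4}\le\zeta^2$ for all $R\ge1$. If $R<12M$, then $R$ is bounded by an absolute constant and (10) suffices. So let $R\ge12M$. Since $\mathfrak M_n^*$ is non-increasing and $\Psi_{\lceil R^2\rceil}\ge1/\sqrt2$, we may assume that $\theta=R/\sqrt n\le1$. Take
$$m=\Big\lfloor\frac{R^2}{144M^2}\Big\rfloor,\quad L=M\sqrt m,\quad\kappa=\min(L,\theta^{-1/2}),\quad p=\frac{\zeta^2}M,\quad\eta=\sqrt{\frac{mM}{8n}}.$$
Then $R/24\le L\le R/12$, so (5) holds even for $q=\infty$. Also $\eta\le\frac12$ and $8np\eta^2=\zeta^2m\le m$. Next,
$$p\eta=\frac{\zeta^2L}{M^{3/2}\sqrt{8n}}\le\zeta^2\theta,$$
so $r\le r\kappa\le\zeta^2$. Together with $p\kappa^2+L/\kappa\le2R^2$, this gives (6). Finally,
$$r\ge cM^{-3/2}\min(R\theta,\sqrt\theta)=cM^{-3/2}\Psi_n.\qquad\square$$

### A.4 Support vector machines: upper bounds

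Put $\omega=1/(4\lambda)$, so that $\langle\xi(x),\xi(y)\rangle=\omega k(x,y)$. The set $\xi(\mathbb R^d)$ need not be totally bounded, so we cover the query points in a weaker distance.

**Lemma A.2.** For a radial kernel, any probability $P$ and any $z,z'$,
$$|\mathcal D(z|P)-\mathcal D(z'|P)|\le3\sqrt\epsilon,\qquad\text{where }\epsilon=2\omega P|k_z-k_{z'}|.$$

*Proof.* We may assume $\epsilon\le1$. With the notation of (2) for $P$, let $v=P[\alpha_{z'}\xi]-\beta_{z'}\xi(z)$. Since $\|\xi(z)\|=\|\xi(z')\|$, expanding the squares gives $\big|\|v\|^2-\|w_{z'}\|^2\big|\le\epsilon$. We have $\ell(t)\ge a(1-t)$ for all $a\in[0,1]$. Using this, and then (1) and (3) at $z'$,
$$\min K_{z,P}\ge P\alpha_{z'}+\beta_{z'}-\tfrac12\|v\|^2+\tfrac12\|w_z-v\|^2\ge\min K_{z',P}-\tfrac\epsilon2+\tfrac12\|w_z-v\|^2.$$
By symmetry in $z$ and $z'$, the two minima differ by at most $\epsilon/2$. The display then gives $\|w_z-v\|^2\le2\epsilon$, so $\big|\|w_z\|-\|w_{z'}\|\big|\le(1+\sqrt2)\sqrt\epsilon$. By (1), the depths differ by at most $\epsilon/4+(1+\sqrt2)\sqrt\epsilon\le3\sqrt\epsilon$. $\square$

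*Proof of Theorem 4.2(i).* The bound $C(\lambda n)^{-1/4}$ is Corollary 3.3 with $B=1$.

For the bound in $d$, note that the functions $\|\cdot-z\|^2$ span a space of dimension at most $d+2$. So (F3) applies to $\{k_z\}$. Let $H=Cd\log(en)$ with $C$ large enough. Choose deterministic points $z_1,\dots,z_N$, with $\log N\le H$, such that the $k_{z_j}$ form a $1/n$-net of $\{k_z\}$ in $L^1(Q)$. Define
$$\mathcal G=\{|k_z-k_{z'}|:\ Q|k_z-k_{z'}|\le1/n\},\qquad Z=\sup_{g\in\mathcal G}Q_ng.$$
Given the sample, (F3) provides a $1/n$-net of $\mathcal G$ in $L^1(Q_n)$, made of at most $e^H$ elements of $\mathcal G$. Each of them satisfies $Q_ng^2\le Z$. By (F1) and (F2),
$$\mathbb EZ\le\frac3n+\sqrt{\frac{8H\,\mathbb EZ}n},\qquad\text{hence}\qquad\mathbb EZ\le\frac{6+8H}n.$$

Apply Lemma A.2 to $Q$ and to $Q_n$, and Lemma 3.1 with $A=\emptyset$ at each $z_j$. This gives
$$\Delta_n(Q)\le\tfrac12U(\mathcal X)+\max_jG_{z_j}(\mathcal X)+3\sqrt{2\omega/n}+3\sqrt{2\omega Z}.$$
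Each $G_{z_j}(\mathcal X)$ has mean at most $\sqrt{\omega/n}$ and differences bounded by $2\sqrt\omega/n$. By (F2), the expected maximum is at most $(1+\sqrt{2H})\sqrt{\omega/n}$. With Lemma 3.2, we get $\mathbb E\Delta_n(Q)\le C\sqrt{\omega H/n}$.

Finally let $\lambda\ge1/4$, that is $\omega\le1$. For any probability $P$, the weight $w=P\xi-\xi(z)$ satisfies $|f_w|\le\omega\le1$ everywhere. So it solves (2) with $\alpha_z=\beta_z=1$, and (3) gives
$$\mathcal D(z|P)=1-\tfrac12\|P\xi-\xi(z)\|^2.$$
This norm is at most $\sqrt{2\omega}$, because $k\ge0$. Hence
$$\mathbb E\Delta_n(Q)\le\sqrt{2\omega}\;\mathbb E\|(Q_n-Q)\xi\|\le\sqrt2\,\omega/\sqrt n\le1/(2\lambda\sqrt n).\qquad\square$$

*Proof of Theorem 4.2(ii).* Here constants may depend on $Q,\gamma,\lambda$. By (2), $f_{w_z}(x)\le\omega Qk_x$, which tends to $0$ as $\|x\|\to\infty$. So there is a compact cube $S$ outside which $f_{w_z}<1$ for all $z$.

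Let $\mathcal B=\{f_w:\|w\|\le2\}$. Its members are real analytic and vanish at infinity, and their derivatives of each order are uniformly bounded. The maps $(w,x)\mapsto\partial_1^jf_w(x)=\langle w,\partial_1^j\xi(x)\rangle$ are continuous when the ball carries its weak topology (see Steinwart and Christmann, 2008, sections 4.3 and 4.4).

For $f\in\mathcal B$, the function $f-1$ cannot vanish on a whole line. By analyticity, at each $x$ some derivative $\partial_1^j(f-1)(x)$ with $j\ge0$ is non-zero. The ball is weakly compact, so there are $N\ge1$ and $a>0$ such that
$$\max_{0\le j\le N}|\partial_1^j(f-1)(x)|\ge a\qquad\text{for all }f\in\mathcal B,\ x\in S.$$
Since the derivatives up to order $N+1$ are uniformly bounded, each segment of $S$ parallel to the first axis splits into a bounded number of intervals, on each of which one of these derivatives has modulus at least $a/2$. By (F4), Fubini's theorem and the bound on the density,
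$$Q\big(S\cap\{|f-1|\le t\}\big)\le Ct^{1/N}\qquad\text{for all }f\in\mathcal B,\ t>0. \tag{11}$$

In particular $Q(f_{w_z}=1)=0$, so we may take $\alpha_z=1-1_{S\cap\{f_{w_z}\ge1\}}$. Therefore
$$\sup_zG_z(\mathcal X)\le\|(Q_n-Q)\xi\|+\sup_{f,g\in\mathcal B}\big|(Q_n-Q)[g\,1_{S\cap\{f\ge1\}}]\big|.$$
If $f,g,\tilde f,\tilde g\in\mathcal B$ satisfy $|f-\tilde f|\le t$ and $|g-\tilde g|\le t$ on $S$, then on $S$
$$\big|g1_{\{f\ge1\}}-\tilde g1_{\{\tilde f\ge1\}}\big|\le t+C\,1_{\{|\tilde f-1|\le t\}}.$$
By (11), a sup-norm $t$-net of $\mathcal B$ on $S$ thus yields brackets of $L^2(Q)$ size $O(t^{1/(2N)})$. By (F5) with $r=2Nd$, there is such a net of log-cardinality $O(t^{-1/(2N)})$. The bracketing entropy at scale $\epsilon$ is therefore $O(1/\epsilon)$, whose square root is integrable. By (F5) again, $\mathbb E\sup_zG_z(\mathcal X)=O(n^{-1/2})$. Lemmas 3.1 and 3.2 with $A=\emptyset$ conclude. $\square$

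### A.5 Support vector machines: lower bounds

*Proof of Theorem 4.2(iii).* Rescaling the space, we take $\gamma=1$. Lemma 3.4 covers the case $\lambda\ge1/4$ and the case $d=1$. So let $\omega>1$ and $d\ge2$. Put $m=\min(d-1,\lfloor\sqrt n\rfloor)$ and take orthonormal vectors $e_0,\dots,e_m$. All constants below depend only on $\lambda$.

*Step 1: a profile that crosses the margin.* For $a>0$, let $F(t)=\omega(e^{-t^2}-e^{-(t+a)^2})$. Since $\omega>1$, there is a value of $a$ with $F(0)=1$, and there $F'(0)>0$. So $F(t_1)>1$ for some $t_1>0$. Decreasing $a$ slightly, we obtain
$$F(0)<1<F(t_1),\qquad F(-a)=-F(0)>-1.$$

*Step 2: the family.* For $h>0$ and $t\in[0,t_1]$, put
$$x_i^\pm=te_0\pm he_i,\qquad z_s=-ae_0+\frac h{\sqrt m}\sum_is_ie_i.$$
In (4), take $\bar Q=\delta_0$ and $P_i^\pm=\delta_{x_i^\pm}$. Our candidate minimiser for $(z_s,Q_\tau)$ is
$$w_{s,\tau}=(1-p)\xi(0)+\frac p{2m}\sum_i(1+\eta s_i\tau_i)\,\xi(x_i^{s_i})-\xi(z_s),$$
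with decision function $f_{s,\tau}$. As $h,p\to0$, its values at $0$, $z_s$ and $x_i^\pm$ tend to $F(0)$, $F(-a)$ and $F(t)$ respectively, uniformly in $m,i,s,\tau,\eta,t$. We can therefore fix $h$ and $p$, depending only on $\lambda$, so that:

- $f_{s,\tau}(0)<1$ and $f_{s,\tau}(z_s)>-1$ always;
- $f_{s,0}(x_i^\pm)<1$ when $t=0$, and $f_{s,0}(x_i^\pm)>1$ when $t=t_1$;
- $\omega\sinh(2h^2)\le1/8$ and $p\le e^{-(t_1+a)^2-2h^2}$.

*Step 3: one atom of each pair on each side of the margin.* By symmetry, the values $f_{s,0}(x_i^{s_i})$ and $f_{s,0}(x_i^{-s_i})$ do not depend on $i$ or $s$. By continuity, we can choose $t$, independently of $s$, so that their average is $1$. Write them as $1-g$ and $1+g$ respectively. Only $z_s$ and $x_i^{s_i}$ contribute to their difference, and
$$g=\omega e^{-(t+a)^2-2h^2}\sinh\Big(\frac{2h^2}{\sqrt m}\Big)-\frac{\omega p}{4m}\big(1-e^{-4h^2}\big).$$
The last condition of Step 2 gives $\omega ph^2/\sqrt m\le g\le1/8$.

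Take $\eta=\min(h^2,\frac13)\sqrt{m/n}$. Then $\eta\le\frac12$ and $8np\eta^2\le m$. Since $m\le\sqrt n$, we also have $\eta\le h^2/\sqrt m$. Hence $|f_{s,\tau}-f_{s,0}|\le\omega p\eta/2<g$ everywhere, and for all $\tau$,
$$\tfrac34\le f_{s,\tau}(x_i^{s_i})<1<f_{s,\tau}(x_i^{-s_i}).$$
So $w_{s,\tau}$ satisfies (2), with $\beta=1$, with $\alpha=1$ at $0$ and at each $x_i^{s_i}$, and with $\alpha=0$ at each $x_i^{-s_i}$. It is therefore the minimiser.

*Step 4: derivative of the depth.* Differentiating (3) gives
$$2s_i\,\partial_{\tau_i}\mathcal D(z_s|Q_\tau)=\frac{p\eta}{2m}\big(1-2f_{s,\tau}(x_i^{s_i})\big)\le-\frac{p\eta}{4m}.$$
By Lemma 3.5,
$$\mathfrak M_n(\mathcal P_d)\ge\frac{p\eta}{32}\ge c_\lambda\min\{\sqrt{d/n},\ n^{-1/4}\}.\qquad\square$$
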